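\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Memory--Regret Trade-offs for\\ Randomized Finite-State Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many states a randomized, time-invariant machine needs in order to predict every sequence over $m$ symbols within $\eps$ per round of the best constant predictor, under logarithmic or square loss. For two symbols and logarithmic loss, Meron and Feder (2004) left a gap of a factor $\log(1/\eps)$. For larger alphabets, the standard constructions use at least $\eps^{-(m-1)}$ states, while a covering argument forces only $\eps^{-(m-1)/2}$.

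We close the binary gap with the exact constant: the answer is $(1+o(1))/(2\eps)$. For every $m\ge3$ we show that the answer is $\eps^{-(m-1)/2}$ up to logarithmic factors. Thus learning an arbitrary sequence takes only $O(\log\log(1/\eps))$ more bits than writing down an accurate prediction, and asymptotically at most half as many bits as any deterministic machine needs. The result extends to Markov predictors of any order.

Our machine measures discounted frequencies one digit at a time, starting from the least significant one, and then holds its estimate for a long time. It does so at a random time scale, drawn so that its losses at one scale are repaid at the faster ones.
\end{abstract}

\section{Introduction}

A sequence $x_1,x_2,\ldots$ over the alphabet $[m]$ is revealed one symbol at a time. Before each symbol, a predictor announces a probability vector $p_t$, and it then pays $\ell(p_t,x_t)$. We treat the two standard losses,
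$$
\ell(p,b)=\ln(1/p_b)\quad\text{(logarithmic)},\qquad
\ell(p,b)=\|p-\mathbf 1_b\|_2^2\quad\text{(square)},
$$
where $\mathbf 1_b$ is the $b$th unit vector. Under logarithmic loss this is data compression, and the total loss is the length of the code.

The predictor is compared with the best fixed vector in hindsight. By counting symbols, it can make its excess loss per round tend to zero. But counters grow without bound, and a device with a fixed amount of memory has to accept a positive excess. What is the best trade-off between the two?

The classical model for this question is the {\em randomized $K$-state machine} \cite{HC,LR,MF1,MF2}. It consists of an initial distribution on $K$ states, a prediction $p(s)$ for each state $s$, and a stochastic matrix $P_b$ for each symbol $b$. In state $s_t$ it predicts $p_t=p(s_t)$, reads $x_t$, and moves according to $P_{x_t}$. It has no access to the time $t$. Its {\em regret} is
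$$
R=\limsup_{T\to\infty}\ \max_{x\in[m]^T}\ \frac1T\left(\E\sum_{t=1}^T\ell(p_t,x_t)-\min_u\sum_{t=1}^T\ell(u,x_t)\right).
$$
The sequence is arbitrary but fixed, and the expectation is over the coins of the machine. We write $K(\eps)$ for the least number of states with which regret at most $\eps$ is possible.

Meron and Feder \cite{MF1,MF2} studied this model for $m=2$. They showed that the optimal regret is $\Theta(1/K)$ for square loss, and that it lies between $\Omega(1/K)$ and $O(\log K/K)$ for logarithmic loss. When the benchmark has $d$ free parameters, the gap becomes polynomial. Keeping one counter per parameter takes about $\eps^{-d}$ states, and we know of no better published bound for individual sequences. On the other hand, both losses are locally quadratic, so about $\eps^{-d/2}$ distinct predictions suffice to approximate every benchmark.

There is a good reason to expect the larger answer. A learner with regret $\eps$ normally moves each parameter in steps of size $\eps$, and so it stores twice as many digits as its predictions require. For deterministic machines this cannot be avoided (Remark~\ref{rem:det}). For two symbols it cannot be avoided even with randomization. We show that two symbols are the exception: on every larger alphabet, a randomized machine can do without the extra digits.

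\subsection{Statement of Results}

We begin with the binary case, where we remove the logarithm and find the leading constant. The proof is in Appendix~\ref{apx:binary}.

\begin{theorem}\label{thm:binary}
Let $m=2$ and let the loss be logarithmic. For every $K$ there is a $K$-state machine with regret at most $1/K$. As $K\to\infty$, the infimum of the regret over all $K$-state machines is
$$
\frac{1+o(1)}{2K}.
$$
\end{theorem}

\paragraph{Larger alphabets.}
Our main theorem determines the exponent for all remaining alphabets.

\begin{theorem}[Main]\label{thm:main}
Fix $m\ge3$ and either loss. There are constants $c,C>0$ such that, for all sufficiently small $\eps$,
$$
c\,\eps^{-(m-1)/2}\ \le\ K(\eps)\ \le\ C\,\eps^{-(m-1)/2}\log^4(1/\eps).
$$
The power of the logarithm drops by one if $m\ge4$, and independently by one for square loss. On every sequence of every length $T$, the machine has expected cumulative regret at most $\eps T+\exp(O(\log^3(1/\eps)))$.
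\end{theorem}

In other words, the optimal regret with $K$ states is $K^{-2/(m-1)}$ up to logarithmic factors, where counters give $K^{-1/(m-1)}$. The optimal number of bits is $\frac{m-1}{2}\log_2(1/\eps)+O(\log\log(1/\eps))$. In particular, three symbols cost essentially no more than two. We do not determine the exact power of the logarithm, or whether the additive term can be made polynomial in $1/\eps$.

The construction has two parts. The first saves space. Measuring one frequency to accuracy $2^{-k}$ takes about $4^k$ states. If the digits of $d=m-1$ frequencies are found from right to left, then the $k$ leading digits of each are still blank when this measurement is made. The blanks free a factor of $2^{dk}$, which pays for the measurement as soon as $d\ge2$.

Such a machine predicts badly while it measures. It must therefore measure rarely and use an old estimate in between, and some sequences punish it for this. The second part removes the damage. We use widely separated time scales $j=1,\ldots,J$, ordered from fast to slow. Let $F_j\ge0$ be the advantage of an ideal predictor that follows the local frequencies at scale $j$ over the best constant predictor. We show that the regret of operating at scale $j$ is at most
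\begin{equation}\label{eq:intro}
A\,(F_j-F_{j+1})-F_j+O(\eps),
\end{equation}
where $A=O(\log(1/\eps))$. This is a discrete form of $-AF'-F$, which has the integrating factor $e^{j/A}$. If scale $j$ is used with roughly this weight, the sum telescopes. Only the fastest scale is left unpaid, and its weight is exponentially small in $J/A$.

\paragraph{Markov benchmarks.}
Suppose now that the benchmark may use a different vector for each value of the last $L$ symbols. It has $d_L=(m-1)m^L$ parameters. Let $K_L(\eps)$ be the corresponding number of states. The following is proved in Appendix~\ref{apx:markov}.

\begin{theorem}\label{thm:markov}
Fix $m\ge2$, $L\ge1$ and either loss. Then $K_L(\eps)=\Omega(\eps^{-d_L/2})$, and
$$
K_L(\eps)\le
\begin{cases}
\eps^{-d_L/2}\,\log^{O(1)}(1/\eps)&\text{if } m\ge3,\\
\eps^{-(d_L+1)/2}\,\log^{O(1)}(1/\eps)&\text{if } m=2.
\end{cases}
$$
\end{theorem}

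For $m\ge3$ this again determines the exponent. For $m=2$ it improves the exponent $2^L$ given by counters to $2^{L-1}+\frac12$, and the last $\frac12$ remains open.

\subsection{Related Work}

Inference with finitely many states goes back to Hellman and Cover \cite{HC}; see \cite{BOS} for a survey. Samaniego \cite{Sam} and Leighton and Rivest \cite{LR} studied the estimation of a coin's bias. Our binary lower bound uses the spanning-tree representation of \cite{LR}.

For individual sequences, the closest work is that of Meron and Feder \cite{MF1,MF2}, described above. They also considered Markov benchmarks and deterministic machines. For deterministic machines on two symbols they proved regret bounds of $O(K^{-2/3})$ and $\Omega(K^{-4/5})$. Dar and Feder \cite{DF} obtained $\Theta(K^{-2/3})$ for deterministic prediction of real-valued sequences. Work on learning with many experts in small space, such as \cite{SWXZ,PR}, concerns a different regime, in which logarithmic factors in the number of {\em bits} are ignored.

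Several of our tools are known. Our urn is a variant of Samaniego's machine and of Ryabko's imaginary sliding window \cite{Rya}. Recovering a number from its least significant digit upwards is the method of Kitaev's phase estimation \cite{Kit}. Strategies driven by a discounted sum are analyzed through a potential function in \cite{KP,AP}, and we use this device in Appendix~\ref{apx:binary}. Drucker \cite{Dru} and Qiao and Valiant \cite{QV} showed that any sequence is nearly stationary at a random time scale. A uniform choice among $J$ scales gives error of order $1/J$, which here would cost a factor $1/\eps$ in the number of states. It is the negative term in \eqref{eq:intro} that lets us manage with polylogarithmically many scales.

\section{Machines for General Alphabets}\label{sec:main}

This section proves Theorem~\ref{thm:main}. We put $d=m-1$, and all implied constants depend only on $m$. For probability vectors $p$ and $h$, let
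$$
\ell(p,h)=\sum_b h_b\,\ell(p,b),\qquad H(h)=\ell(h,h),\qquad D(h\|p)=\ell(p,h)-H(h),
$$
with $0\cdot\infty=0$. For logarithmic loss, $H$ is the entropy and $D$ is the relative entropy. For square loss, $H(h)=1-\|h\|_2^2$ and $D(h\|p)=\|h-p\|_2^2$. In both cases $H$ is bounded and concave, $|H(h)-H(h')|=O(\|h-h'\|_1^{1/2})$, and $D(h\|p)\ge\|h-p\|_2^2$.

The lower bound is a covering argument.

\begin{claim}\label{clm:lower}
A machine with regret at most $\eps$ has $\Omega(\eps^{-d/2})$ states.
\end{claim}
\begin{proof}
Draw the symbols independently from a distribution $\theta$. In every round, the expected loss of the machine exceeds that of $\theta$ by $\E D(\theta\|p_t)\ge\min_s\|\theta-p(s)\|_2^2$. Hence the balls of radius $\sqrt\eps$ around the predictions cover the $d$-dimensional simplex. Now compare volumes.
\end{proof}

We turn to the construction, which we describe for all $m\ge2$. Let $\eps=4^{-n}$ for an integer $n\ge1$. It suffices to achieve regret $O(\eps)$. To treat the two losses together, set
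$$
\psi(y)=\sqrt y,\ \ \Lambda=n\quad\text{(logarithmic)},\qquad\qquad
\psi(y)=y,\ \ \Lambda=1\quad\text{(square)},
$$
and define the metric $\rho(h,p)=\max_b|\psi(h_b)-\psi(p_b)|$. We have
\begin{equation}\label{eq:metric}
\rho(h,p)^2\ \le\ D(h\|p)\ \le\ O(\rho(h,p)^2)\cdot
\begin{cases}
\ln\left(2+\max_b h_b/p_b\right)&\text{(logarithmic)},\\
1&\text{(square)}.
\end{cases}
\end{equation}
For square loss this is immediate. For logarithmic loss, write $D(h\|p)=\sum_bp_b\,\phi(h_b/p_b)$ with $\phi(y)=y\ln y-y+1\ge0$. The left inequality holds because $\phi(y)-(\sqrt y-1)^2=2\sqrt y\,\phi(\sqrt y)$. The right one holds because $\phi(y)/(\sqrt y-1)^2$ extends continuously to $[0,\infty)$ and grows like $\ln y$. The Chernoff bound in its relative entropy form also gives, for both choices of $\psi$,
\begin{equation}\label{eq:chernoff}
\Pr\left[\,|\psi(X/N)-\psi(y)|>a\,\right]\le2e^{-Na^2}\qquad\text{when } X\sim\Bin(N,y).
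\end{equation}

\paragraph{Discounted frequencies.}
Fix a sequence $x_1,\ldots,x_T$ and extend it periodically to all $t\in\Z$. Write $e_t=\mathbf 1_{x_t}$, and let $\av{\cdot}$ denote the average over one period. The best constant predictor has average loss $H^*=H(\av{e_t})$. The {\em discounted frequency} at rate $\gamma\in(0,1)$ is
$$
h^\gamma_t=\sum_{i\ge1}\gamma(1-\gamma)^{i-1}e_{t-i},
\qquad\text{so that}\qquad
h^\gamma_{t+1}-h^\gamma_t=\gamma\,(e_t-h^\gamma_t).
$$
Since $\av{h^\gamma_t}=\av{e_t}$, concavity gives
\begin{equation}\label{eq:jensen}
\av{H(h^\gamma_t)}\le H^*.
\end{equation}

A small machine cannot store $h^\gamma_t$, but it can sample from it. An {\em urn} of rate $\gamma$ has $N$ slots, which are initially empty. In every round, each slot is independently overwritten by the current symbol with probability $\gamma$.

\begin{claim}\label{clm:urn}
After an urn has read rounds $\tau-\lambda,\ldots,\tau-1$, its contents are within total variation distance $N(1-\gamma)^\lambda$ of $N$ independent samples from $h^\gamma_\tau$. The number $X$ of slots holding a given symbol $b$ can be maintained with $N+1$ states.
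\end{claim}
\begin{proof}
Had the urn been running forever, its slots would be independent, each with law $h^\gamma_\tau$. The two urns differ only if some slot was not overwritten in the last $\lambda$ rounds. To update $X$, add a $\Bin(N-X,\gamma)$ variable when $x_t=b$, and subtract a $\Bin(X,\gamma)$ variable otherwise.
\end{proof}

The number of states does not depend on $\gamma$. We may therefore separate our time scales as widely as we like.

\paragraph{Reading digits from right to left.}
Suppose that we receive readings $z_n,z_{n-1},\ldots,z_0\in[0,1]$ of a number $z\in[0,1]$, in this order. Put $y_{n+1}=0$. For $k=n,\ldots,0$, let
\begin{equation}\label{eq:digits}
y_k=\text{the point of } y_{k+1}+2^{-k}\Z\text{ nearest to } z_k,
\end{equation}
breaking ties downwards. The output $y$ is $y_0$ clipped to $[0,1]$. Every $y_k$ lies in $2^{-n}\Z$. To compute $y_k$ we need to remember only $y_{k+1}$ modulo $2^{-k}$, which takes $2^{n-k}$ values. The next lemma says that an error in a fine reading does not spread to the coarse digits.

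\begin{lemma}\label{lem:digits}
Call reading $k$ {\em bad} if $|z_k-z|>2^{-k}/8$, and {\em good} otherwise. Let $\xi$ be the largest value of $2^{-k}$ over the bad readings, or $0$ if there are none. Then $|y-z|\le\max\{2^{-n},2\xi\}$.
\end{lemma}
\begin{proof}
If reading $0$ is bad, the bound is trivial. Otherwise let $k\le n$ be the largest index such that readings $0,\ldots,k$ are all good. Then $2^{-k}=\max\{2^{-n},2\xi\}$ and $|y_k-z|\le(\frac12+\frac18)2^{-k}$. For $i<k$ we get
$$
|y_k-z_i|\le\left(\tfrac5{16}+\tfrac18\right)2^{-i}<\tfrac12\cdot2^{-i}.
$$
By downward induction, $y_i=y_k$ for all $i<k$. Clipping does not increase the distance to $z$.
\end{proof}

\paragraph{The machine.}
The machine works in cycles. Each cycle has a scale $j\in[J]$ and begins with all data erased. It consists of $r=1+d(n+1)$ {\em working phases} followed by one {\em holding phase}. Each working phase runs a fresh urn of rate $\gamma_j$, during which the machine predicts the uniform vector.

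\begin{enumerate}
\item The first working phase uses $N_*=256m^2n$ slots and counts all $m$ symbols. At its end, the symbol with the largest count is stored as the {\em pivot} (ties go to the smallest symbol), and the counts are erased.
\item For $k=n,\ldots,0$, and within each $k$ for each of the $d$ other symbols $b$, there is a working phase with $N_k=1024\,n\,4^k$ slots that counts only $b$. At its end, the count $X$ gives the reading $z_k=\psi(X/N_k)$. The register of $b$ is updated by \eqref{eq:digits}, and $X$ is erased.
\item Let $y^{(b)}$ be the output for symbol $b$, and put $q_b=\psi^{-1}(y^{(b)})$. For the pivot $b_*$, put $q_{b_*}=\max\{0,1-\sum_{b\ne b_*}q_b\}$. Throughout the holding phase, the machine predicts the vector $p$ with $p_b$ proportional to $q_b+\eps$.
\end{enumerate}

Every prediction has $p_b\ge\eps/(2m)$, so all losses lie in $[0,B]$ with $B=2+\ln(2m/\eps)$.

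After each round, a working phase of scale $j$ ends with probability $\alpha_j$, and a holding phase ends with probability $\beta_j$. With $N=\max\{N_*,N_n\}$, the rates are
\begin{equation}\label{eq:rates}
\gamma_1=\frac12,\qquad
\alpha_j=\frac{\eps^2\gamma_j}{N},\qquad
\beta_j=\frac{\eps\,\alpha_j}{rB},\qquad
\gamma_{j+1}=\eps^2\beta_j\qquad(1\le j\le J).
\end{equation}
The rate $\gamma_{J+1}$ appears only in the analysis. The number $J$ and a positive probability vector $(w_1,\ldots,w_J)$ will be chosen at the end, and no implied constant depends on them. Each new cycle takes scale $j$ with probability proportional to $w_j/(r/\alpha_j+1/\beta_j)$.

We call the pair (scale, phase) the {\em clock}. It is an irreducible Markov chain that ignores the input. In its stationary law, scale $j$ has probability $w_j$. Given the scale, the probability of being in a working phase is at most $r\beta_j/\alpha_j=\eps/B$. The machine starts with a stationary clock and arbitrary data.

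\begin{lemma}\label{lem:states}
The holding phases have $O(J2^{nd})$ states in total. The whole machine has
$$
O\Big(J\,n\,2^{nd}\sum_{k=0}^n2^{-k(d-2)}\Big)
$$
states.
\end{lemma}
\begin{proof}
Fix the scale. The holding phase has at most $m(2^n+1)^d$ states. The first working phase has at most $(N_*+1)^m=O(2^n)$ states. In each of the $d$ phases of level $k$, the state consists of the pivot, $d$ registers with at most $2^{n-k+1}$ values each, and a count with $N_k+1$ values. This makes $O(2^{(n-k)d}\,n\,4^k)$ states.
\end{proof}

\paragraph{The loss at one scale.}
We analyze the {\em steady run}, in which the stationary clock has been running on the periodic sequence since time $-\infty$. It is well defined because every cycle erases the data, and its law is $T$-periodic. The actual run can be coupled to it so that they share the clock and agree from the first new cycle on. The expected wait for this cycle is at most $2/\beta_J$. Hence their expected total losses over rounds $1,\ldots,T$ differ by at most $2B/\beta_J$.

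Put $H_j=\av{H(h^{\gamma_j}_t)}$. In the next three lemmas we fix $j$ and abbreviate $h_t=h^{\gamma_j}_t$. The readings of a cycle are taken at different times, so we must control how far $h_t$ drifts between them. We charge the drift to the increment $H_{j+1}-H_j$.

\begin{lemma}\label{lem:drift}
There is a random variable $Z\ge0$ with $\E Z^2\le H_{j+1}-H_j+O(\eps^2)$ and the following property. If $t$ is uniform over a period, then for all integers $\Delta\ge0$ and all $a>0$,
$$
\Pr\left[\rho(h_t,h_{t-\Delta})>2a\right]\le2\Pr[Z>a]+\Delta\gamma_{j+1}.
$$
\end{lemma}
\begin{proof}
Let $\sigma$ and $\sigma'$ be geometric on $\{1,2,\ldots\}$ with parameters $\gamma_{j+1}$ and $\gamma_j$, independent of each other and of $t$. Define
$$
g_t=\E_\sigma\,h_{t-\sigma},\qquad Z=\rho(h_{t-\sigma},g_t).
$$
By \eqref{eq:metric} and the linearity of $\ell$ in its second argument,
$$
\E Z^2\le\E\left[\ell(g_t,h_{t-\sigma})-H(h_{t-\sigma})\right]=\av{H(g_t)}-H_j.
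$$
Now $g_t=\E_{\sigma,\sigma'}\,e_{t-\sigma-\sigma'}=\E_{\sigma'}\,h^{\gamma_{j+1}}_{t-\sigma'}$, and $h^{\gamma_{j+1}}$ moves by at most $2\gamma_{j+1}$ per round in the $1$-norm. Therefore
$$
\|g_t-h^{\gamma_{j+1}}_t\|_1\le2\gamma_{j+1}/\gamma_j\le2\eps^5,
$$
and so $\av{H(g_t)}\le H_{j+1}+O(\eps^2)$.

Since $t-\sigma$ is also uniform modulo $T$, the probability in the statement equals
$$
\Pr\left[\rho(h_{t-\sigma},h_{t-\sigma-\Delta})>2a\right]\le\Pr[Z>a]+\Pr\left[\rho(h_{t-\sigma-\Delta},g_t)>a\right].
$$
The law of $\sigma+\Delta$ is that of $\sigma$ conditioned on $\sigma>\Delta$. It is thus within total variation distance $\Delta\gamma_{j+1}$ of the law of $\sigma$, and the last term is at most $\Pr[Z>a]+\Delta\gamma_{j+1}$.
\end{proof}

Let $\mathcal H_t$ be the event that the clock is in the holding phase of scale $j$ in round $t$. Its probability does not depend on $t$. We next show that the prediction being held is close to the {\em current} discounted frequency.

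\begin{lemma}\label{lem:accuracy}
$\av{\E\left[D(h_t\|p_t)\mid\mathcal H_t\right]}=O(\eps+\Lambda\,\E Z^2)$.
\end{lemma}
\begin{proof}
Choose $t$ uniformly over a period, condition on $\mathcal H_t$, and consider the working phases of the current cycle. Call the first one {\em bad} if its counts $X_b$ satisfy $|\psi(X_b/N_*)-\psi(h_{t,b})|>1/(4m)$ for some $b$. Call the phase for level $k$ and symbol $b$ {\em bad} if its reading differs from $\psi(h_{t,b})$ by more than $2^{-k}/8$. Put $\xi=1$ if the first phase is bad. Otherwise let $\xi$ be the largest $2^{-k}$ over the bad phases, or $0$ if there are none.

We first show that
\begin{equation}\label{eq:xi}
D(h_t\|p_t)=O(\eps+\Lambda\xi^2).
\end{equation}
Let $\eta=\max\{2^{-n},2\xi\}$, and suppose that the first phase is not bad. Some symbol has $\psi(h_{t,b})\ge1/m$. Hence the pivot has $\psi(h_{t,b_*})\ge1/(2m)$, and $h_{t,b_*}\ge1/(4m^2)$. For $b\ne b_*$, Lemma~\ref{lem:digits} gives $|\psi(q_b)-\psi(h_{t,b})|\le\eta$, and so $|q_b-h_{t,b}|\le2\eta$. It follows that $|q_{b_*}-h_{t,b_*}|\le2m\eta$ and $1\le\sum_bq_b\le1+2m\eta$. The lower bound on $h_{t,b_*}$ then gives $|\psi(q_{b_*})-\psi(h_{t,b_*})|=O(\eta)$. Adding $\eps$ and normalizing changes each $\psi(q_b)$ by $O(\sqrt\eps+\eta)=O(\eta)$. Thus $\rho(h_t,p_t)=O(\eta)$. This also holds trivially when the first phase is bad.

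For square loss, \eqref{eq:xi} now follows from \eqref{eq:metric}. For logarithmic loss, recall that $p_{t,b}\ge\eps/(2m)$. If $\xi=0$, then $\sqrt{h_{t,b}}\le\sqrt{p_{t,b}}+O(\sqrt\eps)$, so $h_{t,b}/p_{t,b}=O(1)$ and \eqref{eq:metric} gives $O(\eps)$. If $\xi>0$, then $\eta=2\xi$ and $h_{t,b}/p_{t,b}\le2m/\eps$, so \eqref{eq:metric} gives $O(n\xi^2)$. This proves \eqref{eq:xi}.

It remains to bound $\E\xi^2$. By stationarity, the conditional probability that round $t$ is the $i$th round of its holding phase, and that the working phases had lengths $\lambda_1,\ldots,\lambda_r$, is proportional to
$$
(1-\beta_j)^{i-1}\prod_{l=1}^r\alpha_j(1-\alpha_j)^{\lambda_l-1}.
$$
So these lengths are independent geometric variables, and they are independent of $t$. Consider one working phase, of length $\lambda$, whose last round is $t-\Delta-1$. By \eqref{eq:rates},
$$
\gamma_{j+1}\E\Delta\le\gamma_{j+1}\left(\frac1{\beta_j}+\frac r{\alpha_j}\right)\le2\eps^2,
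\qquad
N\,\E(1-\gamma_j)^\lambda\le\frac{N\alpha_j}{\gamma_j}=\eps^2.
$$
Given $t$, the clock and the earlier phases, Claim~\ref{clm:urn} applies to the urn of this phase. At a total cost of $\eps^2$ in probability, we may therefore treat it as an independent sample from $h_{t-\Delta}$.

A phase of level $k$ can be bad only if its sampling error exceeds $2^{-k}/16$ or $\rho(h_t,h_{t-\Delta})>2^{-k}/16$. By \eqref{eq:chernoff}, the first event has probability at most $2e^{-4n}\le2\eps^2$. Lemma~\ref{lem:drift} bounds the second. Hence the phase is bad with probability at most
$$
2\Pr[Z>2^{-k}/32]+O(\eps^2).
$$
In the same way, the first phase is bad with probability at most $2\Pr[Z>1/(16m)]+O(\eps^2)$. Summing over the phases,
$$
\E\xi^2\le O(\eps^2)+2\Pr\left[Z>\tfrac1{16m}\right]+2d\sum_{k=0}^n4^{-k}\Pr\left[2^{-k}<32Z\right]=O(\eps^2+\E Z^2).
$$
The last step uses that the sum of $4^{-k}$ over all $k$ with $2^{-k}<32Z$ is at most $\frac43(32Z)^2$. Since $\Lambda\eps^2\le\eps$, the lemma follows from \eqref{eq:xi}.
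\end{proof}

The machine is charged for the symbol $x_t$, whereas the last lemma concerns $h_t$. The difference is negligible because the prediction changes much more slowly than $h_t$ does.

\begin{lemma}\label{lem:scale}
There is a number $A$ with $2\le A=O(\Lambda)$, independent of $j$, $J$, $w$ and the sequence, such that
$$
\av{\E\left[\ell(p_t,x_t)\mid\mathcal H_t\right]}\le H_j+A\,(H_{j+1}-H_j)+O(\eps).
$$
\end{lemma}
\begin{proof}
Define the $T$-periodic vectors $v_t\in[0,B]^m$ by $v_{t,b}=\E[\ell(p_t,b)\mid\mathcal H_t]$. As the sequence is fixed, the left-hand side is $\av{v_t\cdot e_t}$.

On $\mathcal H_t\cap\mathcal H_{t+1}$ we have $p_{t+1}=p_t$, and this event has conditional probability $1-\beta_j$ given either $\mathcal H_t$ or $\mathcal H_{t+1}$. Hence $\|v_{t+1}-v_t\|_\infty\le B\beta_j$. Summation by parts over a period gives
$$
\av{v_t\cdot(e_t-h_t)}=\frac1{\gamma_j}\av{v_t\cdot(h_{t+1}-h_t)}=-\frac1{\gamma_j}\av{(v_{t+1}-v_t)\cdot h_{t+1}}\le\frac{B\beta_j}{\gamma_j}\le\eps.
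$$
Also $v_t\cdot h_t=H(h_t)+\E[D(h_t\|p_t)\mid\mathcal H_t]$. By Lemma~\ref{lem:accuracy}, the left-hand side is at most $H_j+A\,\E Z^2+O(\eps)$, where $A$ is a large enough constant multiple of $\Lambda$. Now apply Lemma~\ref{lem:drift}, and note that $A\eps^2=O(\eps)$.
\end{proof}

\paragraph{Combining the scales.}
We can now choose the weights and finish.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Claim~\ref{clm:lower}. For the upper bound, let $F_j=H^*-H_j$. By \eqref{eq:jensen}, $0\le F_j=O(1)$. Working phases have probability at most $\eps/B$, so they contribute at most $\eps$ to the average loss. The holding phase of scale $j$ has probability at most $w_j$, and losses are nonnegative. By Lemma~\ref{lem:scale}, the average loss of the steady run thus exceeds $H^*$ by at most
$$
\sum_{j=1}^Jw_j\big((A-1)F_j-AF_{j+1}\big)+O(\eps).
$$
Choose $w_j$ proportional to $(A/(A-1))^j$, so that $(A-1)w_{j+1}=Aw_j$. The sum telescopes to
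$$
(A-1)w_1F_1-Aw_JF_{J+1}\ \le\ A\,(1-1/A)^{J-1}F_1.
$$
This is $O(\eps)$ for $J=1+\lceil A\ln(A/\eps)\rceil=O(\Lambda n)$.

Each ratio of consecutive rates in \eqref{eq:rates} is $2^{O(n)}$. Hence the start-up cost $2B/\beta_J$ is $2^{O(Jn)}=\exp(O(n^3))$. Finally, $2^{nd}=\eps^{-d/2}$, so Lemma~\ref{lem:states} gives $O(\Lambda n^2\eps^{-d/2})$ states for $d\ge3$ and $O(\Lambda n^3\eps^{-d/2})$ states for $d=2$. Rescaling $\eps$ by a constant completes the proof.
\end{proof}

We end the section by showing that hidden coins are essential. The proof adapts the threshold sequences of \cite{MF2}.

\begin{remark}\label{rem:det}
A deterministic machine with regret at most $\eps$ has $\Omega(\eps^{-d})$ states. The same holds for a randomized machine if $x_t$ may be chosen after seeing $p_t$.
\end{remark}
\begin{proof}
Fix $\theta$ with all entries at least $1/(2m)$. Given the prediction $p$, put $v=p-\theta$ and choose the symbol $b$ that minimizes $v_b$. For logarithmic loss, $\ell(p,b)-\ell(\theta,b)\ge-v_b\ge\|v\|_\infty/m$. For square loss, $\ell(p,b)-\ell(\theta,b)\ge2\sum_a\theta_a(v_a-v_b)\ge\|v\|_\infty/m$. Against a deterministic machine, this rule produces a fixed sequence. In either setting, every such $\theta$ must lie within $m\eps$ of some prediction, and we compare volumes.
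\end{proof}

\appendix

\section{Optimal Regret for Two Symbols}\label{apx:binary}

Here we prove Theorem~\ref{thm:binary}. The loss is logarithmic and the alphabet is $\{0,1\}$. We identify a distribution with the probability it gives to $1$.

\subsection{Upper bound}

For two symbols, a single urn turns any estimator of a coin's bias into a predictor of individual sequences.

\begin{lemma}\label{lem:transfer}
Let $p:\{0,\ldots,N\}\to(0,1)$, and suppose that $\E_{X\sim\Bin(N,\theta)}D(\theta\|p(X))\le R_0$ for all $\theta\in[0,1]$. Then for every $\eta>0$ there is a machine with $N+1$ states and regret at most $R_0+\eta$.
\end{lemma}
\begin{proof}
Run an urn of rate $\gamma$ forever, and predict $p(X)$ when it holds $X$ ones. Extend the sequence periodically and let $h_t=h^\gamma_t$. By Claim~\ref{clm:urn}, we may assume that $X\sim\Bin(N,h_t)$ in round $t$. This changes the total loss by an amount bounded independently of the sequence and of $T$.

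The expected loss in round $t$ is then $f_{x_t}(h_t)$, where $f_b(h)=\E_{X\sim\Bin(N,h)}\,\ell(p(X),b)$ is a polynomial in $h$. Let $G$ be an antiderivative of $f_1-f_0$. Then
$$
f_{x_t}(h_t)=\big[h_tf_1(h_t)+(1-h_t)f_0(h_t)\big]+(x_t-h_t)\,G'(h_t).
$$
The bracket is at most $H(h_t)+R_0$, so by \eqref{eq:jensen} its average is at most $H^*+R_0$. By Taylor's theorem, the last term is within $\gamma\max_{[0,1]}|G''|$ of $(G(h_{t+1})-G(h_t))/\gamma$, which averages to zero over a period. Since $G$ does not depend on $\gamma$, it suffices to take $\gamma$ small.
\end{proof}

Put $N=K-1$. We have $\theta\,\E[1/(X+1)]\le1/(N+1)$, and symmetrically for the zeros. So by Jensen's inequality, the rule $p(X)=(X+1)/(N+2)$ admits $R_0=\ln(1+1/K)<1/K$. This gives the first assertion of the theorem. Braess and Sauer \cite{BS} proved that there are rules $p$ with
$$
\sup_{\theta\in[0,1]}\ \E_{X\sim\Bin(N,\theta)}D(\theta\|p(X))=\frac{1+o(1)}{2N}.
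$$
With Lemma~\ref{lem:transfer}, this gives the asymptotic upper bound.

\subsection{Lower bound}

We use the Markov chain tree theorem \cite{LR}. Consider a chain with $K$ states and $\kappa$ closed communicating classes. Take the spanning forests with $\kappa$ trees and edges directed towards the roots, and weigh each forest by the product of the transition probabilities of its $K-\kappa$ edges. The theorem states that, from initial state $s_0$, the limiting average probability of state $s$ is the fraction of the total weight carried by forests in which $s$ is the root of the tree containing $s_0$.

Take a $K$-state machine with regret $R$, and feed it independent bits of bias $\theta\in(0,1)$. The transition matrix is $\theta P_1+(1-\theta)P_0$, and its closed classes do not depend on $\theta$. By the theorem, the limiting average law of the state is the law of $S$ in a pair $(S,I)$ with
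$$
\Pr{}_\theta[S=s,\ I=i]\ \propto\ c_{s,i}\,\theta^i(1-\theta)^{K-\kappa-i},\qquad0\le i\le K-\kappa,
$$
where the $c_{s,i}\ge0$ do not depend on $\theta$. Comparing the machine with the constant predictor $\theta$ gives $\E_\theta D(\theta\|p(S))\le R$.

For any function $f$ of $(S,I)$, differentiation gives
$$
\frac{d}{d\theta}\E_\theta f=\frac{\Cov_\theta(f,I)}{\theta(1-\theta)}.
$$
In particular, $\mu(\theta)=\E_\theta I\in[0,K]$ is nondecreasing, with $\mu'(\theta)=\Var_\theta(I)/(\theta(1-\theta))$.

Fix an interval $[a,b]\subset(0,1)$, and let $v_-$ and $v_+$ be the minimum and maximum of $\theta(1-\theta)$ on it. Let $\bar p$ be $p(S)$ clipped to $[a,b]$, and put $g(\theta)=\E_\theta\,\bar p$. For $\theta\in[a,b]$,
$$
D(\theta\|p(S))=\int_\theta^{p(S)}\frac{y-\theta}{y(1-y)}\,dy\ \ge\ \frac{(\bar p-\theta)^2}{2v_+}.
$$
Hence $\E_\theta(\bar p-\theta)^2\le2v_+R\le R$. This implies $g(b)-g(a)\ge b-a-2\sqrt R$. By Cauchy--Schwarz, it also implies the differential inequality
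$$
g'(\theta)^2\le\frac{\Var_\theta(\bar p)\,\Var_\theta(I)}{(\theta(1-\theta))^2}\le2R\,\frac{v_+}{v_-}\,\mu'(\theta).
$$
Integrate this and use $(g(b)-g(a))^2\le(b-a)\int_a^bg'^2$. Provided that $2\sqrt R\le b-a$, we obtain
$$
2R\,(\mu(b)-\mu(a))\ \ge\ \frac{v_-}{v_+}\cdot\frac{(b-a-2\sqrt R)^2}{b-a}.
$$
Now fix a small $\eta>0$, and split $[\eta,1-\eta]$ into finitely many intervals with $v_-/v_+\ge1-\eta$ on each. Summing over them gives $2RK\ge(1-\eta)(1-2\eta)-O_\eta(\sqrt R)$. We may assume $R\le1/K$. Letting $K\to\infty$ and then $\eta\to0$ completes the proof of Theorem~\ref{thm:binary}.

\section{Regret against Markov Predictors}\label{apx:markov}

The {\em context} of round $t$ is the word $c_t=x_{t-L}\cdots x_{t-1}$, where the sequence is padded on the left in a fixed way. The benchmark predicts $u_{c_t}$, for the best table $(u_c)_{c\in[m]^L}$. Constants may now depend on $L$ as well.

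\begin{proof}[Proof of Theorem~\ref{thm:markov}]
We start with the lower bound. For a state $s$ and a context $c$, let $v_c(s)$ be the expected prediction of the machine after it reads the word $c$ from state $s$. Draw the input from a Markov source whose table $\theta$ has all entries at least $1/(2m)$. For $t>L$, condition on $s_{t-L}$ and on the symbols before round $t-L$. Each value $c$ of $c_t$ then has probability at least $(2m)^{-L}$, and given this value the mean of $p_t$ is $v_c(s_{t-L})$. By Jensen's inequality, the expected excess loss over $\theta$ in round $t$ is
$$
\E D(\theta_{c_t}\|p_t)\ \ge\ (2m)^{-L}\min_s\sum_c\|\theta_c-v_c(s)\|_2^2.
$$
So every such $\theta$ is within $O(\sqrt\eps)$ of one of the $K$ tables $v(s)$. These $\theta$ form a set of positive $d_L$-dimensional volume, and hence $K=\Omega(\eps^{-d_L/2})$.

For the upper bound, store the current context and keep one independent copy of the machine of Section~\ref{sec:main} for each context. A copy predicts and moves only in the rounds of its own context. It therefore reads a fixed sequence, of some length $T_c$, and its cumulative regret is $O(\eps T_c)$ plus a term independent of the sequence. Summing over the contexts gives regret $O(\eps)$. For $m\ge3$, multiplying the state counts gives the stated bound.

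For $m=2$ the regret analysis of Section~\ref{sec:main} still holds. By Lemma~\ref{lem:states}, each copy has $O(J2^n)$ holding states but $O(Jn4^n)$ states in all. We let the copies share a single workspace. When a copy begins a cycle, it checks whether the clock of any other copy is in a working phase. If so, it is {\em idle} for this cycle: its clock runs as usual, but it stores no data and predicts the uniform vector. Every copy is also idle until its first new cycle.

Only one clock moves in each round. So at most one copy at a time is both in a working phase and not idle, since of two such copies the later one would have seen the earlier. Each remaining copy needs $O(Jn+J2^n)=O(J2^n)$ states. There are $d_L=2^L$ copies, so the number of states is
$$
O\big(Jn4^n\,(J2^n)^{d_L-1}\big)=\eps^{-(d_L+1)/2}\log^{O(1)}(1/\eps).
$$

It remains to bound the cost of idling. The initial idle periods cost an expected amount that is bounded independently of $T$. For the others, fix a round and condition on the whole clock of the copy that predicts in it. This fixes the round in which that copy began its current cycle. By then, every other clock has made a number of steps that is determined by the sequence. These clocks are independent of the first and stationary, so each is in a working phase with probability at most $\eps/B$. The copy is therefore idle with probability at most $d_L\eps/B$. When it is not idle, it predicts exactly as it would have without sharing. Idling thus adds at most $d_L\eps$ to the regret.
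\end{proof}

\end{document}
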